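# A Truce in the Pricing War: Approximate Pure Equilibria with Many Items, Many Buyers and Fair Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price competition among $k$ vendors, each with at most $m$ items in unlimited supply, who sell to $B$ quasi-linear buyers with known valuations. Pure Nash equilibria can fail to exist even with two vendors and one submodular buyer.

We prove that if the buyers break ties fairly, for instance in favor of a random vendor, then for *arbitrary* valuations there is a pure price vector from which no vendor can raise his revenue by more than a factor $O(k^8\log^7(2kmB))$. It uses one price per vendor and has nearly optimal welfare. For integer valuations it can be computed in polynomial time from value and demand queries.

We also give two lower bounds, which hold for one submodular buyer and every tie-breaking rule, randomized or not. With two vendors, a factor $\Omega(\sqrt{\log m})$ can be necessary. With sufficiently many vendors, no factor below $m$ can be guaranteed.

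## 1 Introduction

Picture a few online retailers with large catalogs, selling to a large population of customers. Each customer assembles a basket from several shops. Some products in it replace one another, and others are useful only together. Is there a list of prices that the retailers have little reason to change?

Lev, Oren, Boutilier and Rosenschein [13] formalized this setting for one buyer as the *vendor competition (VC) game*. They showed that two vendors with two items each may have no pure Nash equilibrium, even if the buyer is submodular. They named pricing with many items and many buyers as the "holy grail" of the area.

Their example rules out a general existence theorem for exact pure equilibria, but it does not say how unstable a market can be. We measure this by the least $\alpha$ for which some price vector leaves no vendor able to multiply his revenue by more than $\alpha$. We call such a vector an *$\alpha$-equilibrium*.

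With at most $m$ items per vendor and $B$ buyers, a short fixed-point argument gives any $\alpha>mB$. The difficulty in doing better is that good responses need not form a connected set. A vendor may do well by selling one expensive item, or by selling $mB$ cheap ones, and do badly at some prices in between.

**Contributions.** Our main result is that, for any fixed number of vendors, the dependence on the size of the market is only polylogarithmic (Theorem 5.1). With $k$ vendors, unlimited supply and fair tie-breaking, every market has an $\alpha$-equilibrium with
$$\alpha=O\big(k^8\log^7(2kmB)\big).$$
The buyers' valuations are unrestricted. The prices are nearly efficient, and the proof is an algorithm, which runs in polynomial time given integer valuations and value and demand queries. The result is asymptotic: its constants are large, and it improves on $mB$ only when $mB$ exceeds a polynomial in $k$.

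Three lower bounds, all for one submodular buyer, explain the form of this statement.

- The factor must grow with the market. With two vendors it can be $\Omega(\sqrt{\log m})$ under every tie-breaking rule (Theorem 5.3).
- It must also grow with $k$. With enough vendors, every factor below $m$ can fail under every tie-breaking rule (Theorem 5.4).
- Some condition on ties is needed. If they are broken deterministically, two vendors can force a factor of about $\sqrt m$ (Observation 5.5).

Finally, we extend the existence theorem, up to a small additive error, to a buyer drawn from any distribution over bounded valuations (Theorem 6.1). If the distribution has a density, no condition on ties is needed.

## 2 Previous Work

With one buyer and one item per vendor, efficient pure equilibria exist under suitable tie-breaking. See Tauman, Urbano and Watanabe [16] and Babaioff, Nisan and Paes Leme [1]. Existence fails if vendors own several items [13] or if there are several buyers [1].

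Later work has responded to this failure in several ways. Babaioff, Paes Leme and Sivan [2] bound the welfare of best-response dynamics for a homogeneous good. Borodin and Rakheja [4] characterize when single-product vendors facing submodular buyers have a market-clearing equilibrium. Caragiannis et al. [8] stabilize markets of unit-demand buyers with subsidies.

The closest work on multiplicative approximation that we know is by Chaudhury, Garg, Sharma and Song [10], for budget-constrained buyers with linear utilities. They show that a $1.363$-equilibrium in linear prices may not exist. They also find convex price schedules that are $2$-stable against linear deviations. We know of no earlier multiplicative guarantee for the general VC game.

In economics, Roberts and Sonnenschein [14] showed that non-concave profits can destroy equilibria of imperfect competition. Existence theorems such as that of Caplin and Nalebuff [7] therefore restrict the shape of demand. The importance of how ties are shared is known from Simon and Zame [15], whose theorem concerns mixed strategies.

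Our proof borrows several ideas. A single seller can extract a logarithmic fraction of the available surplus with one uniform price [3, 5, 12]. Fixing players in phases, from large payoffs to small ones, was used for congestion games by Caragiannis, Fanelli, Gravin and Skopalik [9]. We turn nearly optimal demands into optimal ones by a small price change, in the spirit of Brøndsted and Rockafellar [6]. Our quantity phase resembles the price-moderated game of [13], in which vendors choose what to offer and marginal values set the prices.

## 3 Preliminaries: The VC Game with Many Buyers

There are $k$ vendors, who own disjoint nonempty sets of items $A_1,\dots,A_k$. Let $A^*=\bigcup_iA_i$ and $m=\max_i|A_i|$. Every item is in unlimited supply and costs nothing to produce. A strategy profile is a price vector $p\in\mathbb R_+^{A^*}$, common to all buyers.

**The buyers.** Each of $B$ buyers has a valuation $v:2^{A^*}\to\mathbb R$ with $v(\emptyset)=0$. She *demands* the bundles $S$ that maximize $v(S)-p(S)$. An *allocation* lists one bundle per buyer, and it is demanded if each of its bundles is. A vendor sells at most $L=mB$ units in any allocation.

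Let $U(p)$ be the buyers' total utility in a demanded allocation. This function is convex and non-increasing. A price of $\infty$ means that the item is removed. The *welfare* of an allocation is the sum of the buyers' values, so the optimal welfare is $\mathrm{OPT}=U(0)$.

**Vendor payoffs.** A *decision rule* gives, for each buyer and price vector, a probability distribution over her demanded bundles. Let $u_i(p)$ be the expected revenue of vendor $i$. The game of [13] has one monotone submodular buyer with a deterministic rule.

**Definition 3.1.** For $\alpha\ge1$, a price vector $p$ is an *$\alpha$-equilibrium* if $u_i(p_i',p_{-i})\le\alpha\,u_i(p)$ for all $i$ and $p_i'$. A decision rule is *fair* if each buyer's expected payment to each vendor is at least $1/k$ times the most that she pays him in any demanded bundle.

For example, a buyer may pick a vendor uniformly at random and take a demanded bundle that pays him the most. Fairness asks nothing of a buyer whose demanded bundle is unique.

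**A benchmark for deviations.** The *contribution* of vendor $i$ is
$$M_i(p)=U(0,p_{-i})-U(\infty,p_{-i}).$$
It does not depend on his own prices.

**Lemma 3.2.**

(a) *A demanded allocation pays vendor $i$ at most $M_i(p)$. Hence $p$ is an $\alpha$-equilibrium if $u_i(p)\ge M_i(p)/\alpha$ for all $i$.*

(b) *If vendor $i$ prices all his items at $\tau<M_i(p)/(B|A_i|)$, he earns at least $\tau$. Hence $M_i(p)\le\alpha B|A_i|\,u_i(p)$ in every $\alpha$-equilibrium.*

*Proof.* (a) If the allocation pays him $\pi$, then $U(0,p_{-i})\ge U(p)+\pi\ge U(\infty,p_{-i})+\pi$.

(b) The buyers' utility is at least $U(0,p_{-i})-\tau B|A_i|>U(\infty,p_{-i})$, so someone buys from him. ∎

This gives the baseline mentioned in the introduction.

**Observation 3.3.** *Under every decision rule, an $\alpha$-equilibrium exists for every $\alpha>L$.*

*Proof.* Let vendor $i$ charge $t_i$ for each item. The map $t\mapsto(M_i(t)/\alpha)_i$ is continuous and sends $[0,\mathrm{OPT}]^k$ to itself, so it has a fixed point by Brouwer's theorem. There, Lemma 3.2(b) gives $u_i\ge M_i/\alpha$. ∎

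## 4 Three Ways to Adjust Prices

Our algorithm settles the vendors in rounds, from large revenues to small ones. A settled vendor has a price and a sales quota. When later price changes threaten his quota, he defends it with a small discount.

Each round has two phases. In the first, the unsettled vendors start from zero and raise their prices, until each one earns a target revenue or prices himself out. In the second, those who are out return by raising their quantities, until each one earns a smaller target or his price falls to zero. Each phase leaves the remaining vendors where the other phase needs them to start, and each forces only small discounts. A third kind of step ensures that small discounts cannot create large opportunities to deviate.

**Uniform prices.** In this section each vendor charges one price for all his items, so $U$ is a function on $\mathbb R^k$. We allow negative prices inside minimizations. The final prices will be nonnegative.

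The *quantity vector* of an allocation counts the units sold by each vendor. Let $Q(t)\subseteq[0,L]^k$ be the convex hull of the quantity vectors demanded at $t$. Since $U$ is a maximum of finitely many affine functions, $-Q(t)$ is its subdifferential. In particular,
$$U(t')\ge U(t)+y\cdot(t-t')\qquad\text{for all }y\in Q(t)\text{ and all }t'.\tag{1}$$
We also use the usual optimality condition. If $t$ minimizes $U(t)+a\cdot t$ over a closed convex set, then some $y\in Q(t)$ has $(a-y)\cdot(t'-t)\ge0$ for all $t'$ in that set.

**Parameters.** Let $N$ be the least power of two such that
$$N\ge100\,k\Lambda,\qquad\text{where }\Lambda=2+\lceil\log_2(LN^7)\rceil .$$
Then $N=O(k\log(2kL))$. For a *scale* $b>0$, define a price ceiling and two revenue targets:
$$P=N^3b,\qquad \mu=b/N^2,\qquad c=b/N^4 .$$

**Definition 4.1.** A *state* consists of a set $Z$ of *settled* vendors, their prices $t\in\mathbb R^Z$, and their *quotas* $x\in\mathbb R_{>0}^Z$. The other vendors form the *open* set $R$, and $s$ denotes their prices. The *gap* of the state is
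$$G(t)=U(t,0)-U(t,\infty).$$
The state is *supported at $s$* if some $y\in Q(t,s)$ has $y_Z\ge x$. For $s=\infty$, this refers to the market without the open vendors.

By (1), a state supported at $s$ satisfies
$$U(t-\Delta,s)\ge U(t,s)+x\cdot\Delta\qquad\text{for all }\Delta\ge0.\tag{2}$$
Monotonicity of $U$ and Lemma 3.2(a) give two facts about the gap.

- **(G1)** If $s\ge0$, then $M_i(t,s)\le G(t)$ for every open vendor $i$. In particular, no demanded allocation buys from an open vendor with $s_i>G(t)$.
- **(G2)** Settling open vendors at nonnegative prices does not increase the gap.

Each step below lowers the settled prices from $t$ to $t-\Delta$, with $\Delta\ge0$. Its *drift* is $x\cdot\Delta$, where $x$ is the quota vector before the step.

### 4.1 Expanding a quota

Call a state *$b$-regular* if
$$U\big(t-(b/x_j)e_j,\,0\big)\le U(t,0)+4Nb\qquad\text{for all }j\in Z,$$
where $e_j$ is the $j$th unit vector. By convexity, the same bound then holds for every discount in the simplex spanned by these and $0$. Discounts cannot decrease $U(t,\infty)$, so a $b$-regular state satisfies
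$$G(t-\Delta)\le G(t)+4Nb\qquad\text{whenever }\Delta\ge0\text{ and }x\cdot\Delta\le b.\tag{3}$$

**Lemma 4.2 (Expansion).** *Suppose a state is supported at $0$ and is not $b$-regular. There is a step of drift at most $4Nb$ that doubles one quota and multiplies the others by $1-1/N$. The new state is supported at $0$, and the gap grows by at most $4Nb$.*

*Proof.* Let $j$ violate regularity, and let $q$ be a quantity vector demanded at $(t-(b/x_j)e_j,0)$. Write $\varphi(\Delta)=U(t-\Delta,0)-U(t,0)$. By (1), $q_j>4Nx_j$. By (1) and (2), every $\Delta\ge0$ satisfies
$$\varphi(\Delta)\ge q_Z\cdot\Delta-q_jb/x_j,\qquad \varphi(\Delta)\ge x\cdot\Delta .$$

Let $x'_j=2x_j$, and let $x'_l=(1-1/N)x_l$ for $l\ne j$. Put $\lambda=2x_j/q_j<1/(2N)$. Then $x'\le(1-1/N)x+\lambda q_Z$, and therefore
$$\varphi(\Delta)-x'\cdot\Delta\ \ge\ \varphi(\Delta)/(2N)-2b .$$
Since $\varphi(\Delta)\ge x\cdot\Delta$, the left side attains a minimum over $\Delta\ge0$. Take a minimizer $\Delta$. The minimum is at most $0$, so $x\cdot\Delta\le\varphi(\Delta)\le4Nb$. This bounds both the drift and the growth of the gap. The optimality condition gives $y\in Q(t-\Delta,0)$ with $y_Z\ge x'$. ∎

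### 4.2 Raising prices

**Lemma 4.3 (Price phase).** *Suppose a state is supported at $0$ and $b$-regular, with $b\le G(t)<P-4Nb$. There is a step of drift at most $b/2$ that multiplies the old quotas by $1-1/N$ and settles at least one vendor. Each newly settled vendor has $t_ix_i=\mu$ and $x_i\ge N^{-7}$. The new state is supported at $\infty$, and its gap is below $P$.*

*Proof.* Define
$$f(s)=\min\{\,U(t-\Delta,s)-x\cdot\Delta\ :\ \Delta\ge0,\ x\cdot\Delta\le b/2\,\}.$$
By (2), $f(0)=U(t,0)$. Start with $s_i=\mu/L$ for every open vendor, so that $f(s)\ge f(0)-k\mu$. While some price $s_i<P$ can be doubled without lowering $f$ by more than $\mu$, double it. No price is doubled more than $\Lambda-1$ times, so at the end
$$f(s)\ge U(t,0)-k\Lambda\mu.\tag{4}$$

Let $S=\{i\in R:s_i<P\}$. If $S$ were empty, (G1) would give $f(s)\le U(t,s)=U(t,\infty)$. Then (4) would give $G(t)\le k\Lambda\mu<b$. Hence $S\neq\emptyset$.

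Let $\Delta$ attain $f(s)$. The optimality condition gives $y\in Q(t-\Delta,s)$ with
$$(y_Z-x)\cdot(\Delta'-\Delta)\ge0\qquad\text{for every feasible }\Delta'.\tag{5}$$

*The new vendors.* By (1) and (5), $f(s')\ge f(s)+y_R\cdot(s-s')$ for all $s'$. For $i\in S$, doubling $s_i$ lowers $f$ by more than $\mu$, so $y_is_i>\mu$. Settle $i$ with price $s_i$ and quota $\mu/s_i$. This quota is below $y_i$ and above $\mu/P=N^{-5}$.

*The old vendors.* For $j\in Z$, take $\Delta'=(b/(2x_j))e_j$ in (5). Using (1) and then (4),
$$\Big(\frac{y_j}{x_j}-1\Big)\frac b2\ \ge\ (y_Z-x)\cdot\Delta\ \ge\ f(s)-U(t,s)\ \ge\ -k\Lambda\mu .$$
Thus $y_j\ge(1-2k\Lambda/N^2)x_j\ge(1-1/N)x_j$.

*The remaining vendors.* By (3), $G(t-\Delta)<P$. The vendors in $R\setminus S$ charge at least $P$, so by (G1) removing them leaves the demanded allocations unchanged. The new state is therefore supported at $\infty$. Its gap is below $P$ by (G2). ∎

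### 4.3 Raising quantities

**Lemma 4.4 (Quantity phase).** *Suppose a state is supported at $\infty$ and $G(t)<P$. There is a step of drift at most $\mu/100$ that multiplies the old quotas by $1-1/N$ and settles a possibly empty set of vendors. Each newly settled vendor has $t_ix_i\ge c$ and $x_i\ge N^{-7}$. The new state is supported at $0$, and its gap is at most $Nc/100$.*

*Proof.* For quantities $z\in\mathbb R_{>0}^R$, consider minimizing
$$F_z(\Delta,s)=U(t-\Delta,s)-U(t,\infty)-(1-1/N)\,x\cdot\Delta+z\cdot s$$
over $\Delta\ge0$ and $s\ge0$. By (2),
$$F_z(\Delta,s)\ \ge\ \big[U(t-\Delta,s)-U(t-\Delta,\infty)\big]+\frac{x\cdot\Delta}{N}+z\cdot s.\tag{6}$$
All three terms are nonnegative, and the last two are coercive, so a minimizer exists. At any minimizer, the optimality condition gives $y\in Q(t-\Delta,s)$ with
$$y_Z\ge(1-1/N)x,\qquad y_i=z_i\ \text{ whenever }s_i>0.\tag{7}$$

Start with $z_i=c/P=N^{-7}$ for every open vendor. Taking $\Delta=0$ and all $s_i=P$ shows, by (G1), that $\min F_z\le kc$. Now repeat the following. Compute a minimizer $(\Delta,s)$. If some open vendor has $0<z_is_i<c$, double his $z_i$. Otherwise stop.

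A doubling raises $\min F_z$ by less than $c$, as evaluation at the old minimizer shows. By (7), only quantities $z_i\le L$ are doubled, so each is doubled at most $\Lambda-1$ times. Hence $\min F_z\le k\Lambda c\le Nc/100$ throughout.

At the end, settle every vendor who has $s_i>0$, with price $s_i$ and quota $z_i$. The vendors who stay open have price zero, so (7) shows that the new state is supported at $0$. By (6), the drift is at most $N^2c/100=\mu/100$. The new gap is at most the bracketed term in (6), which is at most $Nc/100$. ∎

## 5 Equilibrium Analysis

### 5.1 Existence of approximate pure equilibria

**Theorem 5.1.** *Every VC game with $k$ vendors, at most $m$ items per vendor in unlimited supply, and $B$ buyers with arbitrary valuations has uniform prices $t^*\in\mathbb R_+^k$ with the following properties.*

1. *Under every fair decision rule, $u_i(t^*)\ge M_i(t^*)/\alpha$ for all $i$, where*
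$$\alpha=2kN^7=O\big(k^8\log^7(2kmB)\big).$$
*In particular, $t^*$ is an $\alpha$-equilibrium.*
2. *Every allocation demanded at $t^*$ has welfare at least $(1-N^{-4})\,\mathrm{OPT}$.*

*Proof.* If $\mathrm{OPT}=0$, take $t^*=0$. Otherwise start with no settled vendors. This state is supported at $0$ and has gap $\mathrm{OPT}$. Let $b$ be the power of two, possibly below $1$, with $N^3b/4<\mathrm{OPT}\le N^3b/2$. Repeat the following *round*.

> **A.** Repeatedly apply the first rule that fits.
> - If $G(t)=0$, stop and output $t^*=(t,0)$.
> - If $G(t)<b$, halve $b$.
> - If the state is not $b$-regular, perform an expansion.
> - Otherwise go to B.
>
> **B.** Perform a price phase at scale $b$.
>
> **C.** Perform a quantity phase at scale $b$.
>
> **D.** Replace $b$ by $b/N^6$.

The gap is zero when no vendor is open. The parameters $b,P,\mu,c$ *of a round* are those used in its parts B and C.

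*The algorithm is well defined and stops.* Consider the run as long as it has made at most $k\Lambda$ expansions. We claim that every round begins with a state supported at $0$ and with $G(t)\le N^3b/2$. This holds for the first round.

Suppose it holds for some round. Just after a halving we have $G(t)<2b$, and each expansion adds at most $4Nb$ to the gap. So on reaching B,
$$G(t)+4Nb\ \le\ N^3b/2+4N(k\Lambda+1)b\ <\ P.\tag{8}$$
Lemmas 4.3 and 4.4 therefore apply. They leave a state supported at $0$ whose gap is at most $Nc/100=N^3(b/N^6)/100$. This proves the claim.

Each price phase settles a vendor, so there are at most $2k$ phases. Since $(1-1/N)^{k\Lambda+2k}\ge0.98$,
$$\text{no quota falls below }0.98\text{ times any of its earlier values.}\tag{9}$$
Likewise, a quota that has been doubled $d$ times is at least $0.98\cdot2^dN^{-7}$. It is also at most $L$, because the state is supported. Thus $d\le\Lambda-1$, and the number of expansions never reaches $k\Lambda$.

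During consecutive halvings the gap is fixed and positive, so there are only finitely many of them. Hence the algorithm stops, in a state supported at $0$.

*Later discounts are small.* Fix a round. All later rounds use scales at most $b'=b/N^6=c/N^2$. Their total drift is at most
$$k\Lambda\cdot4Nb'+kb'\ \le\ N^2b'/20\ =\ c/20.\tag{10}$$

Let $j$ be settled in this round, with price $t_j^0$ and quota $x_j^0$. If this happens in the price phase, then $t_j^0x_j^0=\mu$, and the subsequent drift is at most $\mu/100+c/20$. If it happens in the quantity phase, then $t_j^0x_j^0\ge c$, and the subsequent drift is at most $c/20$.

In both cases the subsequent drift is at most $t_j^0x_j^0/20$. By (9), his price falls by at most $t_j^0/10$ in total. His price therefore stays positive, and his final price and quota satisfy
$$t_j^*x_j^*\ge c/2.\tag{11}$$

*Contributions stay small.* Let $(Z,t,x)$ be the state at the start of part B of the same round, and let $G$ be its gap function. The total drift from then on is at most $b/2+\mu/100+c/20$. By (9), the final prices of $Z$ are $t^*_Z=t-\Delta$ with $\Delta\ge0$ and $x\cdot\Delta\le b$.

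Vendor $j$ is open in this state, and all final prices are nonnegative. By (G1), (3) and (8),
$$M_j(t^*)\le G(t-\Delta)<P=N^7c.\tag{12}$$

The final state is supported at $0$, so some allocation demanded at $t^*$ buys at least $x_j^*$ units from $j$. By fairness, (11) and (12),
$$u_j(t^*)\ \ge\ t_j^*x_j^*/k\ \ge\ M_j(t^*)/(2kN^7).$$
A vendor who is never settled has $M_i(t^*)=0$, by (G1) and the stopping rule. This proves part 1.

*Welfare.* In the first price phase no vendor is yet settled, so $f=U$. By (4), the buyers' utility after that phase, with the remaining open vendors removed, is at least $\mathrm{OPT}-k\Lambda\mu$. Every final price is at most its value at that moment, counting removed vendors as charging $\infty$.

In the first round $\mu<4\,\mathrm{OPT}/N^5$. Hence $U(t^*)\ge(1-N^{-4})\mathrm{OPT}$. The welfare of a demanded allocation is at least $U(t^*)$. ∎

**Discussion.** The proof of Lemma 3.2(a) uses only that a buyer may decline to deal with vendor $i$. So $t^*$ is equally stable against deviations to bundle prices or personalized prices. Per-unit production costs are also covered: subtract them from the valuations, and read prices as markups.

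**Proposition 5.2.** *Suppose all values are integers of absolute value at most $V$, and the buyers answer value and demand queries. Then prices as in Theorem 5.1 can be computed in time polynomial in $k$, $m$, $B$ and $\log(2V)$.*

*Proof.* Each minimization in Section 4 is a linear program in at most $k+1$ variables. To see this, replace the variable term $U(\cdot)$ by a new variable, constrained to be at least the buyers' utility from every allocation. Each step solves polynomially many such programs.

The drift bounds hold for all optimal solutions. By the estimates leading to (11), they are smaller than $t_jx_j$ for every settled $j$. We may therefore add the constraint $\Delta\le t$, so that only nonnegative prices are queried. The regularity test also uses only nonnegative prices.

One demand query and one value query per buyer then evaluate $U$ and give a separation oracle. With such an oracle, the ellipsoid method finds an optimal vertex in time polynomial in the dimension and in the encoding lengths of the objective and of a single constraint [11, Chapter 6].

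It remains to bound these lengths and the number of halvings. Each quota is $1$ or $L$, times a power of two, times a power of $1-1/N$. The exponents are polynomially bounded, so quotas have polynomial length, as do the quantities $z_i$.

We claim that the settled prices are integer multiples of $\min(1,b)/D$, for an integer $D$ of polynomial length. The constraint matrices have entries of polynomial length. The numbers $t$ and $b$, and the prices $s$ of a price phase, occur only on right-hand sides. By Cramer's rule, each of the at most $k\Lambda+2k$ steps multiplies $D$ by an integer of polynomial length. Dividing $b$ by a power of two preserves the claim.

The gap is then a multiple of the same unit, so a positive gap is at least $\min(1,b)/D$. Each run of consecutive halvings thus has polynomial length. There are polynomially many runs, so $b$ also has polynomial length. ∎

### 5.2 How small can the factor be?

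The examples below have one monotone submodular buyer, as in [13]. The vendors may price their items individually.

**Theorem 5.3.** *For every $m$, there is a game with two vendors, $m$ items each, and one monotone submodular buyer that has no $\alpha$-equilibrium with $\alpha\le\frac16\sqrt{\ln m}$, under any decision rule.*

*Proof.* Let $H_q$ be the $q$th harmonic number. Put $r=\lfloor\sqrt m\rfloor$, $h=H_r$ and $g(q)=H_{\min(q,r)}$. Since $h\ge\frac12\ln m$, it suffices to rule out $1\le\alpha\le\sqrt h/4$. We may thus assume $h\ge16$. Note that $h/m<1/r$.

A bundle with $q_i$ items of vendor $i$ has value
$$2g(q_1)+2g(q_2)+\mathbf 1_{q_1\ge1}\big(h-g(q_2)\big)+\frac{q_2}{m}\big(h-g(q_1)\big)+\sqrt h\Big(\frac{q_1}{m}+\mathbf 1_{q_2\ge1}\Big).$$
Let $g'(q)=1/q$ for $1\le q\le r$, and $g'(q)=0$ for $q>r$. The marginal values of the last item of each vendor are
$$d_1(q)=\Big(2-\frac{q_2}{m}\Big)g'(q_1)+\mathbf 1_{q_1=1}\big(h-g(q_2)\big)+\frac{\sqrt h}{m},$$
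$$d_2(q)=\big(2-\mathbf 1_{q_1\ge1}\big)g'(q_2)+\frac{h-g(q_1)}{m}+\sqrt h\,\mathbf 1_{q_2=1}.$$
Both are nonnegative and non-increasing in both coordinates, so the valuation is monotone and submodular. In a demanded bundle, each item of vendor $i$ costs at most $d_i(q)$.

Suppose there is an $\alpha$-equilibrium. Each vendor can secure a revenue arbitrarily close to $\sqrt h$: vendor 1 by pricing everything just below $\sqrt h/m$, and vendor 2 by pricing everything just below $\sqrt h$. So $u_1,u_2\ge4$.

For each $i$, fix a demanded bundle that pays him at least $u_i$. A bundle with $2\le q_i\le r$ pays him at most $2+rh/m<3$. This leaves two possibilities.

- Vendor $i$ is *expensive*: his bundle has $q_i=1$. Then his cheapest item costs at least $4$. Since $d_i<2$ for $q_i\ge2$, the buyer takes at most one of his items, whatever his rival charges.
- Vendor $i$ is *cheap*: his bundle has $q_i>r$. Then more than $r$ of his items cost at most $h/m<1/r$. Since $d_i\ge1/r$ for $q_i\le r$, the buyer takes at least $r$ of his items, whatever his rival charges.

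We will use the inequality $(h-1)/\alpha>\sqrt h+3$.

Suppose vendor 1 is expensive. Then vendor 2 can sell everything at any uniform price below $(h-1)/m$, so $u_2>\sqrt h+3$. A single item cannot earn him this much, so he is cheap. But then every demanded bundle has $q_2\ge r$, and vendor 1's bundle pays him at most $2+\sqrt h/m<4$. This is a contradiction.

Suppose instead that vendor 1 is cheap. Then $u_1\le\sqrt h$, and every demanded bundle has $q_1\ge r$. Such a bundle with $q_2>r$ pays vendor 2 nothing, so vendor 2 is expensive. Vendor 1 can therefore sell an item by pricing everything at $h-1$. This gives $u_1\ge(h-1)/\alpha>\sqrt h$, again a contradiction. ∎

Adding vendors with worthless items extends this example to every $k\ge2$. So for each fixed $k\ge2$ and fair tie-breaking, the worst-case factor over markets with $mB\le L$ is $(\log L)^{\Theta(1)}$.

We next show that, for one buyer and no bound on $k$, no way of sharing ties improves on Observation 3.3. A *coverage* valuation is a nonnegative combination of the functions $S\mapsto\mathbf 1_{S\cap T\ne\emptyset}$. It is monotone and submodular.

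**Theorem 5.4.** *For every $m\ge2$ and $1\le\alpha<m$, there is a game with at most $m$ items per vendor and one coverage buyer that has no $\alpha$-equilibrium under any decision rule.*

*Proof.* Choose $\beta\in(0,1)$ such that $\delta=(1-\beta)^2/\alpha-1/m$ is positive. Put $\gamma=\beta^2/\alpha$ and $d=\lceil1/\delta\rceil+2$. Take $n$ so large that
$$n\ge2\alpha(m+d)\qquad\text{and}\qquad\binom{n-d+2}{2}\frac\gamma\alpha>2n .$$

There are $n$ *large* vendors with $m$ items each. For every $d$-element set $E\subseteq[n]$ there is a *small* vendor with one item $a_E$. The *kit* of $i\in[n]$ is $K_i=A_i\cup\{a_E:i\in E\}$. A *blocker* is a set of items that meets every kit. Define
$$v(S)=(2n+2)\,\#\{\text{blockers that meet }S\}+\#\{i\in[n]:S\cap A_i\ne\emptyset\}+\binom nd^{-1}\#\{E:a_E\in S\}.$$
A bundle meets every blocker exactly when it contains a kit, since the complement of a bundle with no kit is a blocker.

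Suppose $p$ is an $\alpha$-equilibrium. The *loss* of a bundle is $v(A^*)-v(S)+p(S)$. Let $\ell$ be the minimum loss. The vendors' total revenue is at most $\ell$.

*The loss is at most $2n$.* Every small vendor has a positive contribution, and hence a positive revenue. His item is therefore in a demanded bundle, and Lemma 3.2 gives $p(a_E)\le M_E\le\alpha u_E$. Thus $\sum_Ep(a_E)\le\alpha\ell$.

If a large vendor $i$ charged zero, $K_i$ would have loss at most $n+\sum_{E\ni i}p(a_E)$. Hence
$$\alpha m\,u_i\ \ge\ M_i\ \ge\ \ell-n-\sum_{E\ni i}p(a_E).$$
Summing over $i$ gives $\alpha m\ell\ge n\ell-n^2-d\alpha\ell$, so $\ell\le2n$. In particular, every bundle of loss at most $\ell+\gamma$ contains a kit.

*Few kits are nearly optimal.* Let $C$ be the set of all $i$ such that $K_i$ lies in a bundle of loss at most $\ell+\gamma$. Fix $i\in C$, and let $\pi=p(A_i)$. Any uniform price below $1$ would sell one of his items, so $\pi\ge u_i\ge1/\alpha$.

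Suppose he multiplies his prices by $1-\beta$. Some bundle then has loss at most $\ell+\gamma-\beta\pi$. A bundle that paid him $w$ at the old prices now has loss at least $\ell-\beta w$. So the bundle that is bought has $w\ge\pi-\gamma/\beta\ge(1-\beta)\pi$. The deviation earns at least $(1-\beta)^2\pi$, and therefore
$$u_i\ge(\delta+1/m)\pi .$$

A demanded bundle that contains another kit pays him at most $\pi/m$. Indeed, any of his items in it can be replaced by his cheapest one without changing the value. So with probability at least $\delta$, the only kit in the purchased bundle is $K_i$. These events are disjoint for different $i$, and hence $|C|\le1/\delta\le d-2$.

*The small vendors earn too much.* If $E\supseteq C$, every bundle of loss at most $\ell+\gamma$ contains $a_E$. Thus $M_E\ge\gamma$ and $u_E\ge\gamma/\alpha$. There are at least $\binom{n-d+2}{2}$ such sets $E$. The total revenue then exceeds $2n\ge\ell$, a contradiction. ∎

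Finally, the fairness assumption in Theorem 5.1 cannot simply be dropped.

**Observation 5.5.** *There is a game with two vendors, at most $m$ items each, and one coverage buyer in which every $\alpha$-equilibrium under a deterministic rule has $\alpha^2>m-2$.*

*Proof.* Vendor 1 has $m$ items, and vendor 2 has one item $a$. Let
$$v(S)=m\sum_{a'\in A_1}\mathbf 1_{S\cap\{a,a'\}\ne\emptyset}+\mathbf 1_{S\cap A_1\ne\emptyset}+\tfrac1m\mathbf 1_{a\in S}.$$
In an $\alpha$-equilibrium, $u_1\ge1/\alpha$ and $u_2>0$. So $a$ is bought, and vendor 1 earns exactly his lowest price $\rho$, where $1/\alpha\le\rho\le1$.

Define loss as above. Every bundle without $a$ has loss at least $m\rho$. Hence $M_2\ge(m-1)\rho$ and $p(a)\ge(m-1)\rho/\alpha$. Vendor 1 can then sell all of $A_1$ at any total price below $(m-1)\rho/\alpha-1/m$. This number must be at most $\alpha\rho$. With $\rho\ge1/\alpha$, we get $\alpha^2(1+1/m)\ge m-1$, and so $\alpha^2>m-2$. ∎

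## 6 Extension: A Buyer Drawn from a Distribution

Suppose the vendors know only a distribution of the buyer's valuation, as in [1]. Equivalently, they face a continuum of buyers. Revenues are now also averaged over the valuation.

**Theorem 6.1.** *Let the valuation be drawn from any distribution over functions with values in $[0,1]$ and $v(\emptyset)=0$, and let $0<\varepsilon<1$. There are uniform prices $t^*$ such that, under every fair measurable decision rule, no deviation earns vendor $i$ more than $\max\{\alpha\,u_i(t^*),\varepsilon\}$, where*
$$\alpha=O\big(k^8\log^7(2km/\varepsilon)\big).$$
*If the values of the nonempty bundles have a joint density, this holds under every measurable decision rule.*

*Proof.* Let $U$ be the buyer's expected utility, put $L=m$, and let $Q(t)=-\partial U(t)\subseteq[0,m]^k$. Inequality (1) and the optimality condition hold for every finite convex function. Lemma 3.2(a) holds in expectation.

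The one fact in Section 4 that fails is the second sentence of (G1), since expected sales can be positive but tiny. It was used only to show that an open vendor charging at least $P$ sells nothing. Now no item priced at $2$ or more is ever bought, so we make three changes.

- The price phase uses the ceiling $2$ in place of $P$, and the quantity phase starts from $z_i=c/2$.
- The algorithm stops as soon as $G(t)\le\varepsilon$.
- We define $N$ using $\Lambda=2+\lceil\log_2(2mN^7/\varepsilon)\rceil$.

Whenever a round reaches B, (8) gives $\varepsilon<G(t)<N^3b$, so $c>\varepsilon/N^7$. Every quota thus starts above $\varepsilon/(2N^7)$. With the new $\Lambda$, each price, quantity and quota is still doubled at most $\Lambda-1$ times. The estimates (8) to (12) are unchanged, and a vendor who is never settled has $M_i(t^*)\le\varepsilon$.

For a settled vendor $j$, (2) shows that the directional derivative of $U$ at $t^*$ along $-e_j$ is at least $x_j^*$. By dominated convergence, this derivative is the expectation of the largest number of his items in a demanded bundle. Fairness gives $u_j(t^*)\ge t_j^*x_j^*/k$, and we conclude as in Theorem 5.1.

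If there is a joint density, the demanded bundle at $t^*$ is almost surely unique. The same bound then holds under any rule. ∎

## 7 Conclusions and Future Work

Multi-item price competition can be far from stable. No constant factor can be guaranteed even for two vendors and one submodular buyer. Yet with a fixed number of vendors, unlimited supply and fair tie-breaking, the instability grows only polylogarithmically with the numbers of items and buyers, whatever the valuations.

Our exponents are unlikely to be tight. For two vendors and one buyer, the best factor lies between $\Omega(\sqrt{\log m})$ and $O(\log^7m)$. The larger gap concerns $k$. For $\alpha=m/2$, Theorem 5.4 uses $m^{O(m)}$ vendors, so a bound that is polylogarithmic in both $k$ and $mB$ remains possible.

It would also be useful to treat limited supply and budgets, where demand is no longer described by the convex function $U$. Another open question is whether decentralized repricing can reach prices like those constructed here.

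## References

1. M. Babaioff, N. Nisan, R. Paes Leme. Price competition in online combinatorial markets. *WWW*, 2014. arXiv:1401.1559.
2. M. Babaioff, R. Paes Leme, B. Sivan. Price competition, fluctuations and welfare guarantees. *EC*, 2015. arXiv:1411.2036.
3. M.-F. Balcan, A. Blum, Y. Mansour. Item pricing for revenue maximization. *EC*, 2008.
4. A. Borodin, A. Rakheja. Electronic markets with multiple submodular buyers. arXiv:1907.11915, 2019.
5. P. Briest, M. Hoefer, P. Krysta. Stackelberg network pricing games. *STACS*, 2008.
6. A. Brøndsted, R. T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the AMS* 16, 1965.
7. A. Caplin, B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59, 1991.
8. I. Caragiannis, X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, A. A. Voudouris. Efficiency and complexity of price competition among single-product vendors. *IJCAI*, 2015. arXiv:1502.03945.
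9. I. Caragiannis, A. Fanelli, N. Gravin, A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. *FOCS*, 2011.
10. B. R. Chaudhury, J. Garg, E. Sharma, J. Song. Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018, 2026.
11. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
12. V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. *SODA*, 2005.
13. O. Lev, J. Oren, C. Boutilier, J. S. Rosenschein. The pricing war continues: On competitive multi-item pricing. *AAAI*, 2015. arXiv:1408.0258.
14. J. Roberts, H. Sonnenschein. On the foundations of the theory of monopolistic competition. *Econometrica* 45, 1977.
15. L. K. Simon, W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica* 58, 1990.
16. Y. Tauman, A. Urbano, J. Watanabe. A model of multiproduct price competition. *Journal of Economic Theory* 77, 1997.
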